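# A Short Analysis of Winner Stays for Dueling Bandits with Weak Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the dueling bandit problem with weak regret, in which a duel costs nothing if it includes the best arm. Chen and Frazier (2017) proved that their algorithm *Winner Stays* (WS-W) has expected cumulative weak regret $O(N\log(N)/(2p-1)^6)$ when the $N$ arms are totally ordered and the better arm wins each duel with probability at least $p>1/2$. We give a short, self-contained proof of this theorem by tracking the total score of the $j$ best arms. The proof yields the stronger bound $(1+p)N/(2p-1)^2$ for the same algorithm under the same assumptions. The same lemmas give the bound $pN^2/(2p-1)^2$ when only a Condorcet winner is assumed.

## 1 Introduction

We consider a recommender that shows a user two items at a time and learns only which one was chosen. In the dueling bandit model of this task (Yue and Joachims, 2009), the items are arms and the comparisons are noisy duels. Weak regret (Yue et al., 2012), in its binary form, counts the duels from which the best arm is absent.

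Chen and Frazier (2017) designed WS-W for this criterion. It scores each arm by its wins minus its losses, and always pulls the two arms with the highest scores. Suppose the better arm wins each duel with probability at least $p>1/2$. For $N$ totally ordered arms, their main result (their Theorem 1) bounds the expected cumulative weak regret at every horizon by

$$
\frac{2p^3}{(2p-1)^6}N(\log(N)+1)+\frac{N}{(2p-1)^2}. \tag{1}
$$

Assuming only a Condorcet winner, their Theorem 2 gives the bound

$$
\frac{pN^2}{(2p-1)^3}+\frac{N}{(2p-1)^2}. \tag{2}
$$

The hard step toward (1) is to count how often the leading arm is challenged by a better one. The original proof follows the leader as it changes. It solves a two-parameter recursion for an idealized process, compares the real process with it by induction, and restarts the count whenever a leader is unseated by a worse arm. It uses eleven lemmas in all.

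Our contribution is a proof that needs none of these three steps. The total score of the $j$ best arms is a walk with an upward bias, because duels within this group leave the total unchanged. When arm $j$ challenges a worse leader, no member of the group holds the lead, and this forces the total to be low. One ruin estimate therefore bounds every probability we need, and three elementary sums finish the proof. The argument also removes the logarithm from (1) and lowers the exponent of $1/(2p-1)$ from six to two.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 describes WS-W and proves the main bound. The three lemmas and the Condorcet bound are proved in the short appendices.

## 2 Related Work

The closest work is Chen and Frazier (2017). We take from it the decomposition into rounds and iterations, the link with the gambler's ruin problem, and the distinction between better and worse incumbents. The first bound in our Lemma 1, the case $j=1$ of our Lemma 2, and its use in Lemma 3(a) also appear there in essence. We reprove all of these. Our main new step is to apply the ruin estimate to the $j$ best arms together, for every $j$. The tools are classical: Wald's identity, de Moivre's exponential martingale, and the uniformity of relative ranks in a random permutation.

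Peköz, Ross and Zhang (2020) propose a different policy, Beat the Winner, for the Condorcet winner setting, and also give a regret analysis of WS-W. We know of that analysis through Kolpaczki et al. (2022, Appendix E), who reuse parts of it in a gambler's ruin argument and report correcting errors in it. We therefore claim no priority for the order of our Condorcet bound. For the total order bound (1), we know of no proof other than the original, and Wang and Ding (2026) still quote $O(N\log(N))$ as the guarantee for WS-W.

Better rates have been obtained by changing the algorithm. With a Condorcet winner and fixed gaps, Kolpaczki et al. (2022) obtain weak regret $O(N\log(N))$, while Saad et al. (2024) and Wang and Ding (2026) obtain $O(N)$. Our result shows that, under a total order, the unmodified WS-W already has weak regret linear in $N$.

## 3 Problem Formulation

There are $N\ge2$ arms. At each time $t=1,2,\ldots$, two arms $i_t$ and $j_t$ duel. When arms $i$ and $j$ duel, $i$ wins with probability $p_{i,j}=1-p_{j,i}$, independently of the past. We call $i$ *better* than $j$, and $j$ *worse* than $i$, if $p_{i,j}>1/2$.

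Throughout, arm 1 is a *Condorcet winner*: it is better than every other arm. The *total order* assumption is that $i$ is better than $j$ whenever $i<j$. The cumulative weak regret $R(T)$ is the number of times $t\le T$ with $1\notin\{i_t,j_t\}$. We bound the expectation of $R(\infty)$, which dominates every $R(T)$.

Let $p=\min\{p_{i,j}:p_{i,j}>1/2\}$, and write

$$
\delta=2p-1,\qquad \rho=\frac{1-p}{p},\qquad\text{so that}\qquad 1-\rho=\frac{\delta}{p}.
$$

We may assume $p<1$. Indeed, the proofs work for any $p\in(1/2,1)$ that does not exceed this minimum, so the case $p=1$ follows by letting $p\uparrow1$.

## 4 Winner Stays

Section 4.1 recalls the algorithm and derives its dynamics. Section 4.2 bounds its regret.

### 4.1 Winner Stays with Weak Regret (WS-W)

The *score* $C(t,i)$ of arm $i$ is its number of wins minus its number of losses in the first $t$ duels.

> **Algorithm 1 (WS-W; Chen and Frazier, 2017).** At time $t$, choose $i_t$ to maximize $C(t-1,\cdot)$. Then choose $j_t$ to maximize $C(t-1,\cdot)$ among the remaining arms, and pull $i_t$ and $j_t$. In both choices, break ties in favor of $i_{t-1}$, then in favor of $j_{t-1}$, and otherwise uniformly at random.

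The duels fall into *rounds* $\ell=1,2,\ldots$, each made up of *iterations* $k=1,\ldots,N-1$. Put $n=N(\ell-1)+k$. At the start of iteration $(\ell,k)$:

- $k-1$ *eliminated* arms have score $-\ell$;
- $N-k$ *waiting* arms have score $1-\ell$;
- the remaining arm, the *incumbent*, has score $n-\ell$.

This holds for $(1,1)$ if we call $i_1$ the incumbent. Suppose it holds for $(\ell,k)$. The algorithm then pulls the incumbent and a waiting arm, the *challenger*. While both have score at least $1-\ell$, no other arm outscores either of them, so the tie-breaking rule keeps the same pair. The iteration ends when one of the two falls to $-\ell$. That arm is eliminated, and the other, with score $n+1-\ell>0$, is the next incumbent. This gives the stated scores for $(\ell,k+1)$ if $k<N-1$. If $k=N-1$, it gives those for $(\ell+1,1)$, with all the eliminated arms now waiting. In particular, each arm is the challenger at most once per round.

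In round 1, each new arm is drawn uniformly from those not yet pulled, whatever the outcomes so far. We may therefore draw a uniform permutation $\pi$ of the arms before the first duel, and let $\pi_1$ be the first incumbent and $\pi_{k+1}$ the challenger in iteration $(1,k)$. Conditional on $\pi$, duels still have the winning probabilities $p_{i,j}$. We use nothing about the order of the challengers in later rounds.

### 4.2 Analysis of WS-W

We state three lemmas and then sum the regret over iterations. The first lemma bounds the number $T_{\ell,k}$ of duels in iteration $(\ell,k)$. It shows in particular that every iteration ends almost surely.

**Lemma 1.** Condition on the history at the start of iteration $(\ell,k)$, including the pair selected. Let $q$ be the probability that the challenger beats the incumbent in one duel. The conditional expectation of $T_{\ell,k}$ is at most $1/\delta$ if $q<1/2$, and at most $(N(\ell-1)+k)/q$ if $q\ge1/2$.

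The second lemma is the ruin estimate for the total score $S_j(t)=C(t,1)+\cdots+C(t,j)$.

**Lemma 2.** Let $j=1$ or, under the total order assumption, let $j$ be any arm. For every integer $d\ge0$,

$$
P\big(S_j(t)\le-d\text{ for some }t\ge0\mid\pi\big)\le\rho^d.
$$

We use it to show that costly iterations are rare. Let $A(\ell,k)$ be the indicator that arm 1 is absent from iteration $(\ell,k)$. Let $W(\ell,k)$ be the indicator that the incumbent in this iteration is worse than the challenger.

**Lemma 3.** For every iteration $(\ell,k)$,

$$
\mathbb E[A(\ell,k)]\le\rho^{\ell-1}. \tag{a}
$$

Under the total order assumption, we also have

$$
\mathbb E[W(1,k)]\le\frac{1}{(k+1)(1-\rho)}\qquad(1\le k\le N-1), \tag{b}
$$

$$
\mathbb E\left[\sum_{k=1}^{N-1}A(m+1,k)\,W(m+1,k)\right]\le\frac{\rho^{m+1}}{m(1-\rho)}\qquad(m\ge1). \tag{c}
$$

These estimates give the main result.

**Theorem 1.** Under the total order assumption, WS-W satisfies

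$$
\mathbb E[R(\infty)]\le\frac{(1+p)N}{(2p-1)^2}.
$$

In particular, its expected cumulative weak regret is at most (1).

*Proof.* We have $R(\infty)=\sum_{\ell,k}A(\ell,k)T_{\ell,k}$. Both $A(\ell,k)$ and $W(\ell,k)$ are determined once the pair is selected. When bounding the expectation, we may therefore replace $T_{\ell,k}$ by its bound from Lemma 1. This is $1/\delta$ for a better incumbent, and at most $(N(\ell-1)+k)/p$ for a worse one.

By Lemma 3(a), iterations with a better incumbent contribute at most

$$
\sum_{\ell=1}^\infty\frac{N}{\delta}\,\rho^{\ell-1}=\frac{pN}{\delta^2}.
$$

By Lemma 3(b), iterations in round 1 with a worse incumbent contribute at most

$$
\sum_{k=1}^{N-1}\frac{k}{p}\cdot\frac{1}{(k+1)(1-\rho)}\le\frac{N}{\delta}.
$$

By Lemma 3(c), iterations in later rounds with a worse incumbent contribute at most

$$
\sum_{m=1}^\infty\frac{N(m+1)}{p}\cdot\frac{\rho^{m+1}}{m(1-\rho)}
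\le\frac{2N}{\delta}\sum_{m=1}^\infty\rho^{m}
=\frac{2(1-p)N}{\delta^2}.
$$

Since $p+\delta+2(1-p)=1+p$, the three bounds add up to $(1+p)N/\delta^2$.

Finally, $\delta\le p\le1$ gives $(1+p)N/\delta^2\le 2N/\delta^3\le2p^3N/\delta^6$, which is at most the first term of (1). ∎

The order in $N$ cannot be improved. If $\pi_K=1$, then arm 1 misses at least $K-2$ duels, so $\mathbb E[R(\infty)]\ge\mathbb E[K]-2=(N-3)/2$.

Lemmas 1 and 3(a) do not require a total order. Appendix D combines them to obtain the second result.

**Theorem 2.** In the Condorcet winner setting, WS-W satisfies

$$
\mathbb E[R(\infty)]\le\frac{pN^2}{(2p-1)^2}.
$$

In particular, its expected cumulative weak regret is at most (2).

## 5 Conclusion

We have derived both weak regret bounds of Chen and Frazier (2017) from a bound on the length of an iteration and a ruin estimate for the total score of the best arms. Under a total order, the argument shows that the expected weak regret of WS-W is of order exactly $N$ for each fixed $p$.

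## References

Chen, B. and Frazier, P. I. (2017). Dueling bandits with weak regret. *ICML*, 731–739. arXiv:1706.04304.

Kolpaczki, P., Bengs, V. and Hüllermeier, E. (2022). Non-stationary dueling bandits. arXiv:2202.00935.

Peköz, E., Ross, S. M. and Zhang, Z. (2020). Dueling bandit problems. *Probability in the Engineering and Informational Sciences*.

Saad, E. M., Carpentier, A., Kocák, T. and Verzelen, N. (2024). On weak regret analysis for dueling bandits. *NeurIPS*.

Wang, P. and Ding, Y.-X. (2026). Tree-guided identify-then-exploit: A unified framework of best arm identification and regret minimization for dueling bandits. arXiv:2606.01799.

Yue, Y., Broder, J., Kleinberg, R. and Joachims, T. (2012). The K-armed dueling bandits problem. *Journal of Computer and System Sciences*.

Yue, Y. and Joachims, T. (2009). Interactively optimizing information retrieval systems as a dueling bandits problem. *ICML*.

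# Supplementary Materials

## A Proof of Lemma 1

Let $n=N(\ell-1)+k$, and let $X_s$ be $\ell$ plus the challenger's score after $s$ duels of the iteration. This walk starts at 1, moves up by one with probability $q$, and otherwise moves down by one. It stops at time $\tau=T_{\ell,k}$, on reaching $0$ or $n+1$.

Suppose $q<1/2$. Then $q\le1-p$, so $1-2q\ge\delta$. Summing the expected increments gives

$$
0\le\mathbb E[X_{\min(\tau,s)}]=1-(1-2q)\,\mathbb E[\min(\tau,s)].
$$

Letting $s\to\infty$ gives $\mathbb E[\tau]\le1/\delta$.

Suppose $q\ge1/2$. Let $v_s(x)$ be the expected number of visits to $x$ strictly before time $\min(\tau,s)$. Then $v_0\equiv0$ and $v_s(0)=v_s(n+1)=0$. For $1\le x\le n$, classifying visits by the preceding position gives

$$
v_{s+1}(x)=\mathbf 1\{x=1\}+q\,v_s(x-1)+(1-q)\,v_s(x+1).
$$

If $v_s\le1/q$ everywhere, the first two terms add up to at most 1, because $v_s(0)=0$. Hence $v_{s+1}(x)\le1+(1-q)/q=1/q$. By induction, $\mathbb E[\min(\tau,s)]=\sum_{x=1}^nv_s(x)\le n/q$ for all $s$, and so $\mathbb E[\tau]\le n/q$. ∎

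## B Proof of Lemma 2

Condition on $\pi$ throughout. The sum $S_j$ changes only when an arm $a\le j$ duels an arm $b>j$. It then rises by one with probability $p_{a,b}\ge p$, and otherwise falls by one. Since $0<\rho<1$,

$$
p_{a,b}\,\rho+(1-p_{a,b})\,\rho^{-1}\le p\rho+(1-p)\rho^{-1}=1.
$$

Thus $M_t=\rho^{S_j(t)}$ is a nonnegative supermartingale with $M_0=1$. Let $\sigma$ be the first time at which $S_j\le-d$. Optional stopping at the bounded time $\min(\sigma,t)$ gives

$$
1\ge\mathbb E[M_{\min(\sigma,t)}]\ge\rho^{-d}P(\sigma\le t).
$$

Letting $t\to\infty$ proves the claim. ∎

## C Proof of Lemma 3

All scores below are taken at the start of the iteration in question.

(a) If $A(\ell,k)=1$, then arm 1 is not the incumbent, so $S_1\le-(\ell-1)$. Apply Lemma 2.

(b) Let $j=\pi_{k+1}$ be the challenger, and let $d$ be the number of arms among $\pi_1,\ldots,\pi_k$ that are better than $j$. Both $j$ and $d$ are functions of $\pi$, and $d$ is uniform on $\{0,\ldots,k\}$. If the incumbent is worse than $j$, then these $d$ arms have been eliminated and have score $-1$. The other arms in $\{1,\ldots,j\}$ have not yet played and have score $0$. Hence $S_j=-d$, and Lemma 2 gives $\mathbb E[W(1,k)\mid\pi]\le\rho^d$. Averaging over $\pi$,

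$$
\mathbb E[W(1,k)]\le\frac{1+\rho+\cdots+\rho^k}{k+1}\le\frac1{(k+1)(1-\rho)}.
$$

(c) Suppose arm $j$ challenges a worse incumbent in round $m+1$. Then none of the arms $1,\ldots,j$ is the incumbent, so each has score at most $-m$, and $S_j\le-jm$. By Lemma 2, this event has probability at most $\rho^{jm}$. Each arm is the challenger at most once in the round, and $A(m+1,k)=0$ when the challenger is arm 1. The expectation in (c) is therefore at most

$$
\sum_{j=2}^\infty\rho^{jm}=\frac{\rho^{2m}}{1-\rho^m}\le\frac{\rho^{m+1}}{m(1-\rho)},
$$

where we used $1-\rho^m=(1-\rho)(1+\rho+\cdots+\rho^{m-1})\ge(1-\rho)\,m\rho^{m-1}$. ∎

## D Proof of Theorem 2

Whatever pair is selected, Lemma 1 bounds the conditional expectation of $T_{\ell,k}$ by $1/\delta+2(N(\ell-1)+k)$. This includes pairs with $p_{i,j}=1/2$. Summed over $k=1,\ldots,N-1$, these bounds equal $(N-1)\big(1/\delta+N(2\ell-1)\big)$. By Lemma 3(a),

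$$
\begin{aligned}
\mathbb E[R(\infty)]
&\le(N-1)\sum_{\ell=1}^\infty\rho^{\ell-1}\left(\frac1\delta+N(2\ell-1)\right)\\
&=(N-1)\left(\frac{1}{\delta(1-\rho)}+\frac{N(1+\rho)}{(1-\rho)^2}\right)
=\frac{p(N^2-1)}{\delta^2}.
\end{aligned}
$$

This is at most $pN^2/\delta^2$, which is at most the first term of (2) because $\delta\le1$. ∎
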